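# The Price of Plain Writes for Stochastic Gradient Descent in Asynchronous Shared Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard analyses of lock-free stochastic gradient descent (SGD) assume that updates are applied by atomic fetch&add. Alistarh, De Sa and Konstantinov suggested that this assumption is necessary, because a stalled thread with a pending write can erase the work of the others. Whether every algorithm suffers from this obstacle has remained open.

We settle the question for strongly convex objectives and a strong adaptive adversary. If a problem needs $N$ stochastic gradients sequentially, then every wait-free algorithm for $n$ threads and $m\le n/2$ read/write registers can be forced to compute $\Omega(nN/m)$ gradients. Conversely, $O(d+n)$ scalar registers give linear speedup in dimension $d$ once $N$ is large. Threads that may wait for each other can use fewer registers, but they pay in writes. If a constant fraction of the threads may crash, data-parallel optimization takes $2^{\tilde\Theta(n^{1/m})}$ writes for constant $m$, and $n^{\Theta(\log n)}$ writes for $m=\log n$. Polynomially many writes suffice if and only if $m=n^{\Omega(1)}$. All the lower bounds allow randomization and registers of unbounded size.

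## 1 Introduction

**Background.** SGD minimizes a function by repeatedly stepping against a random estimate of its gradient. At high accuracy its cost is statistical: some number $N$ of estimates must be combined before their noise averages out. A parallel algorithm has *linear speedup* if its $n$ threads compute only $O(N)$ gradients in total. This requires that most of the gradients survive and contribute to the answer.

**Parallel SGD.** In the Hogwild! algorithm [21], gradients survive because they are added to a shared model by fetch&add. Alistarh, De Sa and Konstantinov [1] studied this algorithm against a strong adversary. They remarked that fetch&add seems unavoidable, since a late write could replace the model by an obsolete one.

This remark concerns one algorithm. Others could use timestamps, redundancy or random backoff, or could restore values that they see overwritten. Giving each thread a private copy of the model also prevents overwrites, at the cost of multiplying the memory by $n$. We therefore ask what *any* algorithm must pay, in gradients, memory or writes, for giving up fetch&add.

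**Contribution.** Our main results are the following.

- **Speedup is bounded by the number of registers** (Theorem 1). A wait-free algorithm with $m<n$ read/write registers can be forced to compute $N(n-m)/(72(m+1))$ gradients in expectation, even in one dimension. For constant $m$, this is asymptotically no better than not communicating.

- **An additive $O(n)$ registers suffice** (Theorem 6). We give a wait-free version of SGD that uses $O(d+n)$ scalar read/write registers and has linear speedup for large $N$. It takes $O(d+n^2)$ amortized expected steps per gradient.

- **Waiting trades registers for superpolynomially many writes** (Theorems 10 and 11). Suppose that threads may wait, but must tolerate crashes of a constant fraction of the threads. The optimal number of writes for minimizing a quadratic over partitioned data is then as follows.

| Registers $m$ | Writes |
|---|---|
| constant | $2^{\tilde\Theta(n^{1/m})}$ |
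| $\log n$ | $n^{\Theta(\log n)}$ |
| $\log^2 n$ | $n^{\Theta(\log n/\log\log n)}$ |
| $n^{\delta}$, for $0<\delta\le 1/8$ | $n^{\Theta(1/\delta)}$ |

One fetch&add per thread, on a single register, solves the same task. The lower bounds in the table also hold for stochastic optimization with $O(N/n)$ gradients per thread. For $N$ a sufficiently large polynomial in $n$, the last three rows are tight there too (Corollary 12).

In sum, a wait-free algorithm can give up fetch&add, while keeping linear speedup and $O(d)$ memory, exactly when $n=O(d)$.

**Techniques and Related Work.** Work since [1] has removed the maximum delay from convergence rates [17, 20, 25], and has allowed delays that depend on the data [8]. These analyses assume that updates are never overwritten. Zhao, Zhang and Li [24] allow overwrites, under probabilistic assumptions on which writes survive. Attiya and Schiller [5] use only reads and writes within a cluster. Their adversary is static, and they do not study the number of registers.

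Our lower bounds use the covering technique of Burns and Lynch [7]. Linear space bounds are known for counters [15] and for simulations of single-writer memory; see [14]. They rely on the requirement that every completed update persists. Optimization has no such requirement. It is also a one-shot task, and one-shot tasks can need as few as $O(\log n)$ registers [12]. Theorem 1 combines covering with rejection sampling, so that the surviving threads learn nothing about the objective. Crashing threads to hide random outcomes is an idea from lower bounds for shared coins [2, 4].

The trade-off in Section 7 applies to a randomized, crash-tolerant form of the wakeup problem [11], whose anonymous read/write version was studied in [16]. Time–space trade-offs are known for snapshots [10] and for primitives under contention [6]. We know of no earlier superpolynomial trade-off for wakeup or aggregation. Our adversary uses writes that it has already hidden to hide further writes. The matching algorithm folds the max-register tree of [3] onto few registers, with a binomial recursion like the one used in checkpointing [13].

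The wait-free algorithm uses dual averaging [23], the erasure-robust frames and residual iteration of Lyubarskii and Vershynin [18], and error feedback [22]. Its analysis uses perturbed iterates [19].

## 2 Model

**Asynchronous Shared Memory.** There are $n$ threads with distinct identifiers, and $m\ge1$ atomic registers that any thread can read or write. A step is a read, a write, a random choice from a finite set, a gradient query, or an output. Local computation is free. The lower bounds place no limit on the size of a register.

A thread is *poised* at register $r$ if its next step writes to $r$. It is *ready* if its next step is an output. A *block write* to a set $H$ of registers consists of one pending write to each register in $H$. It erases the previous contents of $H$.

**The Adversarial Scheduler.** As in [1], steps are ordered by a strong adversary. It knows the algorithm and the objective, and it sees all past random outcomes, but no future ones. It may use randomness itself. A thread that is scheduled only finitely often, without halting, has *crashed*. The other threads are *correct*.

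**Progress.** An algorithm is *wait-free* if every correct thread outputs with probability one. It *tolerates $F$ crashes* if, whenever at most $F$ threads crash, some thread outputs with probability one. In our algorithms, all correct threads output.

## 3 Background on Stochastic Gradient Descent

We minimize a regularized loss
$$f(x)=\phi(x)+\tfrac c2\|x\|^2,\qquad x\in\mathbb R^d,$$
under the following assumptions.

- The function $\phi$ is convex, and $\nabla\phi$ is $L$-Lipschitz.
- A query at $x$ returns a freshly sampled vector $\tilde g(x)$ with $\mathbb E[\tilde g(x)]=\nabla\phi(x)$ and $\|\tilde g(x)\|\le M$.

Regularized logistic regression is an example. The minimizer satisfies $cx^*=-\nabla\phi(x^*)$, so $\|x^*\|\le M/c$. Define
$$S=\{x:\|x-x^*\|^2\le\epsilon\},\qquad N=\frac{M^2}{c^2\epsilon},\qquad \kappa=1+\frac Lc,$$
and assume $N\ge16$. An algorithm is *accurate* if, for every instance and adversary, the probability that there is a first output and it lies outside $S$ is at most $1/3$.

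Number the queries of an execution in the order in which they occur. Let $v_t$ be the $t$th query point and $g_t$ the answer. Put $x_0=0$ and
$$x_t=-\frac1{ct}\sum_{i\le t}g_i .$$
When $v_t=x_{t-1}$, this is sequential SGD on $f$ with step size $1/(ct)$. The sequential query complexity of the problem is $\Theta(N)$.

**Two Hard Instances.** Let $d=1$ and $\theta=2/\sqrt N\le 1/2$. In instance $\pm$, we have $\phi(x)=\pm\theta Mx$, and each answer lies in $\{-M,M\}$ and has mean $\pm\theta M$. The minimizers are $\mp2\sqrt\epsilon$, so the two success regions are disjoint. The Kullback–Leibler divergence between the two answer distributions is
$$\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2=\frac{16}N .$$

Consider any adaptive experiment that makes a random number $\nu$ of queries. Let $\mu_\pm$ be the laws of its transcript. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mu_+,\mu_-)^2\le 8\,\mathbb E_+[\nu]/N. \tag{1}$$
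These instances embed in every dimension.

## 4 Wait-Free SGD from Reads and Writes

A lock on each part of the model would prevent overwrites, but a crashed thread could then block its part forever. We store the sum of the gradients redundantly, so that no small set of parts is essential.

Pad vectors with zeros, and view them as $n\times s$ matrices with the Frobenius norm, where $s=\lceil d/n\rceil$. Let $P=400n$. We use a matrix $U\in\mathbb R^{P\times n}$ such that
$$U^\top U=I,\qquad \|U_Q\|_{\rm op}^2\le\tfrac12\quad\text{whenever }|Q|\le4n. \tag{2}$$
Here the subscript $Q$ selects a set of rows. Lemma 2 shows that $U$ exists.

The memory holds a $P\times s$ matrix $Y$, with one entry per register. Its rows are called *pages*. Each thread $p$ also has a counter $C[p]$ and an announcement $A[p]$. All registers start at zero. Let $\Pi$ be the projection onto the ball of radius $M/c$ in $\mathbb R^d$. For a sufficiently large absolute constant $C_0$, set
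$$T=\Big\lceil C_0\big(N+\kappa n\sqrt N\ln(\kappa nN)\big)\Big\rceil. \tag{3}$$

> **Algorithm 1** (code for thread $p$). Set the local residual $e$ to $0$, and repeat:
>
> 1. Read the counters, and let $\hat t$ be their sum. Then read $Y$ entry by entry, obtaining $\hat Y$.
> 2. Set $v=\Pi\big(-U^\top\hat Y/(c\max\{\hat t,1\})\big)$. If $\hat t\ge T$, output $v$ and halt.
> 3. Query $g=\tilde g(v)$, and increment $C[p]$. Set $Z=U(e+g)$ and $Q=\{1,\dots,P\}$.
> 4. While $|Q|>4n$, make an *attempt*:
>    - Choose $i\in Q$ uniformly, write $i$ to $A[p]$, and read the other announcements.
>    - If none equals $i$, add row $Z_i$ to page $Y_i$ by reads and writes, and remove $i$ from $Q$.
>    - Write $0$ to $A[p]$.
> 5. Set $e=U_Q^\top Z_Q$.

A thread thus leaves $4n$ pages untouched, and carries their share of the update into its next iteration. Before analyzing the algorithm, we show that it needs its $\Omega(n)$ registers.

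## 5 A Slowdown Lower Bound via Adversarial Overwrites

**Setup.** Fix an accurate wait-free algorithm with $m<n$ registers, and run it on one of the two hard instances. The adversary maintains a set $H$ of registers, initially empty. For each register in $H$, it keeps one *reserved* thread poised at that register.

**Adversarial Strategy.** The execution is a sequence of *bursts*. In a burst, the adversary takes the first thread that is neither crashed nor reserved. It runs this thread alone until the thread is ready, or is poised outside $H$. By wait-freedom, the burst ends with probability one.

Let $\omega$ be the transcript of the burst. Let $\mu_\pm$ be its laws in the two instances, starting from the current configuration. In instance $\pm$, the adversary *accepts* the burst with probability
$$\min\{1,\ \mu_\mp(\omega)/\mu_\pm(\omega)\}.$$
It then proceeds as follows.

- If it accepts and the thread is ready, the thread outputs and the construction stops.
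- If it accepts and the thread is poised at $r\notin H$, the thread is reserved and $r$ joins $H$.
- If it rejects, the thread is crashed. The reserved threads perform a block write and cease to be reserved, and $H$ becomes empty.

The construction also stops after $n-m$ rejections. Until then, at most $n-m-1$ threads are crashed and at most $m$ are reserved, so a thread is always available.

**Analysis.** Call the *surviving state* the contents of memory, the set of surviving threads, their local states, and the reservations. We claim that its transition law is the same in both instances.

Indeed, in either instance, a transcript $\omega$ occurs and is accepted with probability $\min\{\mu_+(\omega),\mu_-(\omega)\}$. Rejection therefore has the same probability $\delta=\mathrm{TV}(\mu_+,\mu_-)$ in both. A rejected burst has written only to $H$. After the crash and the block write, the surviving state does not depend on its transcript. This proves the claim.

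It follows that the output of the construction, if there is one, has the same law in both instances. Every value is wrong in at least one of them. By accuracy, an output occurs with probability at most $2/3$.

At most $m$ bursts add a register to $H$ between consecutive rejections. Hence there are at most $B=(m+1)(n-m)$ bursts, and with probability at least $1/3$ there are $n-m$ rejections. Let $\delta_i$ be the conditional rejection probability of burst $i$, with $\delta_i=0$ after the construction stops. Then
$$\mathbb E\sum_{i\le B}\delta_i\ge\frac{n-m}3 .$$
By (1) and Cauchy–Schwarz, the expected number of queries in instance $+$ is at least
$$\frac N8\,\mathbb E\sum_{i\le B}\delta_i^2\ \ge\ \frac N{8B}\Big(\frac{n-m}3\Big)^2 .$$
We have proved the following.

**Theorem 1.** *For every accurate wait-free algorithm with $m<n$ read/write registers, there are a one-dimensional quadratic instance and an adversary for which the expected number of queries before the first output is at least*
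$$\frac{N(n-m)}{72(m+1)}.$$
*In particular, linear speedup requires $m=\Omega(n)$.*

## 6 Convergence Upper Bounds with $O(d+n)$ Registers

### 6.1 Preliminaries

The first lemma is a standard random matrix estimate, in the spirit of [18]. Its proof is in the Appendix.

**Lemma 2.** *For every $n$, there is a matrix $U$ satisfying (2).*

**Lemma 3.** *In Algorithm 1, no two threads update a page concurrently. There are at most $T+n$ queries, and $O(T(d+n^2))$ steps in expectation.*

*Proof.* Suppose that two threads have the same page announced at the same time. If the earlier announcement is still in place when the later thread reads it, the later attempt fails. Otherwise the earlier thread has already finished with the page.

Once the counters sum to $T$, every thread that starts an iteration halts in it. Each thread therefore contributes at most one query beyond these $T$.

An attempt lasts from its random choice until its announcement is cleared. Two attempts *collide* if they overlap and choose the same page. When an attempt starts, fewer than $n$ others are open, and $|Q|>4n$. It therefore creates at most $1/4$ collisions in expectation. Every failure involves a collision, and a collision accounts for at most two failures.

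Truncate the execution after any fixed number of steps, and let $X$ be the number of attempts started. At most $P(T+n)$ attempts succeed, and at most $n$ are undecided. Hence
$$\mathbb E X\le P(T+n)+n+\tfrac12\,\mathbb EX .$$
Removing the truncation gives $O(nT)$ attempts in expectation. Each takes $O(n+s)$ steps, and each execution of line 1 takes $O(d+n)$ steps. ∎

**Lemma 4.** *Suppose a thread starts reading $Y$ after at least $a$ queries, and finishes before query $b+1$. Suppose also that $b\ge1$ queries do occur, and that $a-n\le\hat t\le b$. Then*
$$\|v-x_b\|\le\frac{10M}c\cdot\frac{b-a+n}b .$$

*Proof.* The new residual of an iteration is $e'=U_Q^\top U_Q(e+g)$. By (2) and induction, $\|e\|\le M$ and $\|Z\|\le2M$.

No addition to $Y$ is lost, by Lemma 3. A completed iteration therefore adds $e+g-e'$ to $U^\top Y$. At least $a-n$ iterations were complete when the read began. Their contributions telescope to the sum of their gradients, minus at most $n$ residuals.

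Let $\Delta=b-a+n$. At most $\Delta$ of the first $b$ iterations remain. Each contributes to $\hat Y$ a subset of the entries of its matrix $Z$, which has norm at most $2M$. Thus
$$\Big\|U^\top\hat Y-\sum_{i\le b}g_i\Big\|\le nM+3M\Delta\le4M\Delta .$$

Suppose that $\Delta\le b/2$. Then $\hat t\ge b-\Delta\ge b/2$. The map $\Pi$ is nonexpansive and fixes $x_b$, so
$$c\|v-x_b\|\le\frac{4M\Delta+M(b-\hat t)}{\hat t}\le\frac{10M\Delta}b .$$
If $\Delta>b/2$, the claim follows from $\|v-x_b\|\le2M/c$. ∎

### 6.2 Convergence Analysis

Let $\pi(t)$ be the index of the previous query by the thread that makes query $t$, or $0$ if there is none. The next lemma, proved in the Appendix, requires no bound on delays.

**Lemma 5.** *Suppose an algorithm makes at most $2T$ queries, and that every query $t\ge2$ satisfies*
$$\|v_t-x_{t-1}\|\le\frac{10M}c\cdot\frac{t-1-\pi(t)+n}{t-1}. \tag{4}$$
*Then, with probability at least $2/3$, every iterate $x_t$ with $t\ge T/2$ satisfies $\|x_t-x^*\|\le\sqrt\epsilon/2$.*

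**Theorem 6.** *Algorithm 1 is wait-free, and uses $O(d+n)$ read/write registers that each hold one number. It makes $O(N+\kappa n\sqrt N\log(\kappa nN))$ queries, and takes $O(d+n^2)$ amortized expected steps per query. With probability at least $2/3$, all outputs lie in $S$.*

*Proof.* There are $Ps+2n=O(d+n)$ registers. Lemma 3 gives the costs. It also gives wait-freedom, since the expected total number of steps is finite.

Lemma 4 with $a=\pi(t)$ and $b=t-1$ gives (4). A thread that outputs starts its last read of $Y$ after at least $T$ queries, and finishes it after some number $b\le T+n$ of queries. Its output $v$ therefore satisfies
$$\|v-x_T\|\le\|v-x_b\|+\|x_b-x_T\|\le\frac{22Mn}{cT}\le\frac{\sqrt\epsilon}2 .$$
Lemma 5 completes the proof. ∎

With fetch&add, the threads can maintain the gradient sum and a single counter directly. The same proof then gives the same query bound with $d+1$ registers.

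## 7 A Trade-off between Registers and Writes

Theorem 1 relies on wait-freedom: a thread running alone must keep sampling. We now let threads wait for each other. The adversary can make a waiting thread read arbitrarily often, so we count writes.

### 7.1 The Lower Bound

**Setup.** Fix an input, and an oracle with finitely many possible answers. Call an algorithm *$J$-cooperative* if, for every set of $J$ threads and every adversary that schedules only those threads, an output occurs with probability at most $3/4$. This is the only correctness property we use.

Give each thread an independent random tape, which determines its random choices and oracle answers. Insert a dummy local step after every write, so that a thread that has just written is neither poised nor ready. A thread is *dormant* in a configuration if, run alone from there on its tape, it is never poised or ready.

The adversary cannot observe dormancy, so it uses a time limit. To *advance* a thread, it runs the thread alone until the thread is poised, is ready, or reaches the limit. An advance is *premature* if it leaves the thread neither poised, ready nor dormant. For any $\zeta>0$, we can choose a finite limit that makes this have conditional probability at most $\zeta$. The limit depends only on the thread's state and the contents of memory. Ready threads are never scheduled during the construction.

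**Adversarial Strategy.** Fix integers $k\ge2$ and $h\ge1$, a list $p_1,\dots,p_j$ of distinct threads, and a possibly empty set of other threads, called *outsiders*. The adversary calls $\mathsf{Hide}(\{1,\dots,m\},0)$. This root call has depth $0$.

> **Procedure** $\mathsf{Hide}(R,i)$. The participants are $p_{i+1},\dots,p_j$ and the outsiders.
>
> 1. Advance every participant.
> 2. If the depth is less than $h$, set $H=\emptyset$, create an empty *pile* for each register, and do the following for $l=i+1,\dots,j$:
>    - If $p_l$ is poised at some $r\in R\setminus H$, add it to the pile of $r$.
>    - If this brings that pile to size $km$, add $r$ to $H$ and run a *batch*. A batch repeats the following $k$ times: call $\mathsf{Hide}(H,l)$, and then perform a block write to $H$, using the earliest unused thread of each pile.
> 3. Let every participant that is poised at a register in $R$ write.

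The piles and the set $H$ are local to a call. A thread in a pile takes no part in the later subcalls of that call. There are at most $m$ batches, so the piles never run out. By induction, a call writes only to its own set $R$.

**Analysis.** For $l\le j+1$, let $\mathcal E_l$ be the ordered tree of calls whose second parameter is less than $l$. We record in it the register set of each call, and the contents of memory when the call starts. These are the calls in which $p_l$ participates.

A thread *follows* $\mathcal E_l$ if it is advanced at the start of each of these calls, and writes at the end of a call whenever it is poised in that call's set. Its sequence of states is then determined by $\mathcal E_l$ and its own tape.

**Lemma 7.** *The tree $\mathcal E_l$ is determined by $p_1,\dots,p_{l-1}$ and their tapes. It does not depend on the rest of the list or on the outsiders. Thread $p_l$ goes through the same states as if it followed $\mathcal E_l$. If $j=l-1$, every outsider follows $\mathcal E_l$.*

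*Proof.* The claim about outsiders is immediate from the procedure. Thread $p_l$ departs from the rule only when it is used in a block write. It then writes before the end of the call that holds it in a pile. No call of $\mathcal E_l$ starts or ends in between, so its states are unaffected.

We prove the first claim by induction on $l$. The tree $\mathcal E_1$ consists of the root. Within any call, $H$ only grows, so each block write erases all earlier writes made during that call. The memory at the start of a subcall is therefore the memory at the start of its parent, modified by the parent's latest block write, if any.

A call with second parameter $l$ is a child of a call in $\mathcal E_l$, and comes after all of that call's children in $\mathcal E_l$. Its existence, its register set and the preceding block write depend only on the piles formed from $p_1,\dots,p_l$, and on the pending writes of those threads. These are determined by $\mathcal E_1,\dots,\mathcal E_l$ and the tapes of $p_1,\dots,p_l$. ∎

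For an *address* $\sigma\in\{1,\dots,k\}^h$, define a path from the root of $\mathcal E_l$ as follows. From a call at depth $u$, go to the $\sigma_{u+1}$th call of its last batch in $\mathcal E_l$. Stop on reaching a leaf of $\mathcal E_l$, and call this leaf $c_l(\sigma)$. Say that $p_l$ is *active at $\sigma$* if it is poised after line 1 of $c_l(\sigma)$. Put
$$\Lambda=km^2\binom{m+h-1}{m}.$$

**Lemma 8.** *Fix $\sigma$. For all but at most $\Lambda$ of the threads $p_l$ active at $\sigma$, the call $c_l(\sigma)$ has depth $h$, and $p_l$ writes during it.*

*Proof.* Suppose $p_l$ is active at $\sigma$, and poised at $r$. Let $B$ be the deepest call on its path whose set contains $r$. Such a call exists, since the root's set contains every register. If $B$ has depth $h$, then $p_l$ writes in line 3 of $B=c_l(\sigma)$.

Otherwise, consider the moment when the loop of $B$ reaches $l$. The set $H$ of $B$ is then the set of its last batch in $\mathcal E_l$, or is empty if there is no such batch. By the choice of $B$, we have $r\notin H$. Every write since line 1 of $c_l(\sigma)$ has been to $H$. So $p_l$ is still poised at $r$, and it joins a pile of $B$.

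It remains to count the possible calls $B$, over all $l$. The batches of a call have register sets of distinct sizes. Given $\sigma$, a call at depth $u$ on such a path is therefore determined by the sizes of the sets leading to it. These sizes form a nonincreasing sequence of length $u$ in $\{1,\dots,m\}$. The number of possible calls is thus at most
$$\sum_{u=0}^{h-1}\binom{m+u-1}{u}=\binom{m+h-1}{m}.$$
Each call puts at most $km^2$ threads in piles. ∎

**Lemma 9.** *Suppose the algorithm tolerates $F$ crashes and is $J$-cooperative, where $J\le F/2$. Run the procedure with a uniformly random list of length $J$ and no outsiders. For sufficiently small $\zeta$, the expected number of threads active at any fixed address is at least $JF/(10n)-1$.*

*Proof.* Let $\mathcal N_l$ be the event that none of $p_1,\dots,p_{l-1}$ ever becomes ready. By Lemma 7, it is determined by these threads and their tapes. The adversary could let a ready thread output, so cooperativeness gives $\Pr[\mathcal N_l]\ge1/4$.

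Consider a second execution, with the same tapes and the list $p_1,\dots,p_{l-1}$, in which all other threads are outsiders. The number of advances is bounded in terms of $n,m,k,h$. For small $\zeta$, the probability that any of them is premature is therefore at most $1/20$.

With probability one, this execution never has $n-F$ dormant threads at once. Suppose otherwise. There are countably many finite histories, so some fixed history and some fixed set of $n-F$ threads would have this property with positive probability. An adversary that reaches this history could crash all the other threads. The survivors would never change the memory and would never output, contradicting crash tolerance.

Hence, with probability at least $1/4-1/20=1/5$, the event $\mathcal N_l$ holds and, after line 1 of every call, at least $F+1-(l-1)\ge F/2$ outsiders are poised or ready.

Condition on $p_1,\dots,p_{l-1}$ and on all tapes. This fixes the second execution and the call $c_l(\sigma)$. Thread $p_l$ is now a uniformly random outsider, and by Lemma 7 it behaves identically in the two executions. Therefore
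$$\Pr\big[\mathcal N_l,\text{ and }p_l\text{ is active at }\sigma\text{ or becomes ready}\big]\ge\frac15\cdot\frac F{2n}.$$
The events "$\mathcal N_l$ holds and $p_l$ becomes ready" are disjoint for different $l$. Summing over $l\le J$ proves the claim. ∎

**Theorem 10.** *Let an algorithm use $m$ read/write registers, tolerate $F$ crashes, and be $J$-cooperative, where $J\le F/2$. Suppose that integers $k\ge2$ and $h\ge1$ satisfy*
$$km^2\binom{m+h-1}{m}\le\frac{JF}{20n}.$$
*Then some adversary forces at least $k^h$ writes in expectation before the first output.*

*Proof.* By Lemmas 8 and 9, each address accounts for at least $2\Lambda-1-\Lambda\ge1$ writes in expectation, all made in calls of depth $h$. Different addresses lead to different calls of depth $h$, so no write is counted twice. There are $k^h$ addresses. ∎

### 7.2 A Matching Algorithm

We solve a general dissemination problem. Each thread $p$ holds a set $K_p$ of items, and may create new items over time. At most $V$ items are created in total.

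Define a binary tree $\mathcal T(m,h)$, which is empty if $m=0$ or $h=0$. Otherwise its root is assigned register $m$, its left subtree is $\mathcal T(m-1,h)$, and its right subtree is $\mathcal T(m,h-1)$. The tree has $\binom{m+h}m-1$ nodes. Number them $1,2,\dots$ in symmetric order, and let $\rho(u)$ be the register assigned to node $u$. Each register holds a *tag* and a set, initially $(0,\emptyset)$.

> **Algorithm 2** (code for thread $p$). Repeat the following *pass*, creating items only between passes.
>
> 1. Read all registers, and add their sets to $K_p$.
> 2. Walk down from the root. At node $u$:
>    - if the tag read from $\rho(u)$ is at least $u$, go right;
>    - otherwise, if $|K_p|\ge u$, write $(u,K_p)$ to $\rho(u)$ and end the pass;
>    - otherwise, go left.
>
> The pass also ends if the walk leaves the tree.

Threads continue to make passes after they output.

**Theorem 11.** *If $\binom{m+h}m>V$, then every execution of Algorithm 2 has at most $2\binom{m+h}m(n+1)^h$ writes. Eventually all correct threads hold the same set.*

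*Proof.* Consider a subtree of shape $\mathcal T(a,b)$, with node set $I$, and a time interval in which every write has tag at least $\min I$. Let $W(a,b)$ be the supremum, over such subtrees and intervals, of the number of writes with tags in $I$. For empty trees, $W=0$.

Let $u$ be the root of the subtree. Its left subtree does not use register $a$. Thus, once register $a$ has tag at least $u$, this remains true throughout the interval. Let $\tau$ be the first such moment, or the end of the interval if there is none. We count four kinds of writes.

- There are at most $W(a-1,b)$ writes with tags in the left subtree.
- Each thread writes tag $u$ at most once.
- Before $\tau$, a write with a tag in the right subtree must come from a pass begun before the interval. There are at most $n$ of these.
- After $\tau$, a write with tag at most $u$ must come from a pass begun before $\tau$. There are at most $n$ of these. They split the remaining time into at most $n+1$ intervals, in each of which all tags exceed $u$. Each of those intervals has at most $W(a,b-1)$ writes in the right subtree.

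Therefore
$$W(a,b)\le W(a-1,b)+2n+(n+1)W(a,b-1).$$
Induction and Pascal's rule give $W(a,b)+2\le2\binom{a+b}a(n+1)^b$. Applied to the whole tree, this is the bound on writes.

Eventually the memory and all the sets $K_p$ stop changing. A later pass of a correct thread $p$ leaves the tree. Let $u$ be the last node at which it went right, or $0$ if there is none. Either the pass went left at $u+1$, or $u$ is the largest node and $u\ge V$. In both cases, $|K_p|\le u$.

If $u=0$, then $K_p$ is empty. Otherwise, the set in $\rho(u)$ has at least $u$ items, because no set is smaller than its tag. This set is contained in $K_p$, so it equals $K_p$. Every correct thread reads it. Hence $K_p\subseteq K_q$ for all correct $p$ and $q$. ∎

### 7.3 Consequences for Optimization

Fix $0<\gamma\le1/4$, and require tolerance of $F=\lfloor\gamma n\rfloor$ crashes. We consider two tasks.

- **Partitioned data.** Thread $p$ holds $y_p\in\{0,1\}$. The goal is to find the minimizer of $\frac1{2n}\sum_p(x-y_p)^2$ to within $1/4$, with error probability at most $1/3$.
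- **Stochastic optimization.** The goal is to be accurate in the sense of Section 3, with at most $C_1N/n$ queries per thread, where $C_1$ is a sufficiently large constant. We assume that $(\kappa n\log(\kappa n))^2\le N\le n^{O(1)}$, so that $T=O(N)$.

**Corollary 12.** *Let $W^*$ be the optimal worst-case expected number of writes with $m$ read/write registers. Logarithms are to base two, and $n$ is sufficiently large.*

1. *For constant $m$, both tasks have $W^*\ge2^{\Omega(n^{1/m})}$. The first has $W^*\le2^{O(n^{1/m}\log n)}$.*
2. *For $\log n\le m\le n^{1/8}$, both tasks have*
$$W^*=n^{\Theta(\eta)},\qquad \eta=\frac{\log n}{\log(2m/\log n)}.$$
3. *For either task, $W^*$ is polynomial in $n$ if and only if $m=n^{\Omega(1)}$.*

The proof is deferred to the Appendix.

## 8 Discussion

**When Is Fetch&Add Necessary?** The answer depends on how much one pending write can destroy. If a write stores one number and $n=O(d)$, the threads can endanger only a constant fraction of a redundant model, and Theorem 6 applies. If a write replaces a whole model, as in a store with only get and put operations, then the lower bounds count stored objects. Wait-free linear speedup then needs $\Omega(n)$ of them, which confirms the intuition of [1] for all algorithms.

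**Remaining Gaps.** Theorem 1 locates the threshold for linear speedup, but we do not know whether a speedup of order $m$ is attainable when $m\ll n$. For constant $m$, the exponents for partitioned data differ by a factor of $\log n$, and the gap for stochastic optimization is larger.

**Implementation Costs.** Algorithm 1 assumes exact arithmetic. With a dense matrix $U$, it uses $O(n(d+n))$ local operations per iteration, and we have not optimized its constants. Algorithm 2 uses large registers. Its purpose is to show that the trade-off in Theorem 10 is the right one.

## A Deferred Proofs

### A.1 Proof of Lemma 2

We use the following bound [9, Theorem II.13]. For an $a\times n$ standard Gaussian matrix with $a\ge n$, each of the events
$$s_{\max}>\sqrt a+\sqrt n+z,\qquad s_{\min}<\sqrt a-\sqrt n-z$$
has probability at most $e^{-z^2/2}$.

Let $G$ be a $400n\times n$ standard Gaussian matrix. Then $s_{\min}(G)\ge17\sqrt n$, except with probability $e^{-2n}$. Every submatrix with $4n$ rows has norm at most $10\sqrt n$, except with total probability
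$$(100e)^{4n}e^{-49n/2}\le e^{-2n}.$$
Some $G$ therefore has both properties. For $U=G(G^\top G)^{-1/2}$, we have $U^\top U=I$ and $\|U_Q\|_{\rm op}^2\le(10/17)^2<1/2$. ∎

### A.2 Proof of Lemma 5

For a fixed thread, the sets $\{\pi(t)+1,\dots,t-1\}$ are disjoint. Moreover,
$$\frac{t-1-\pi(t)}{t-1}\le\sum_{i=\pi(t)+1}^{t-1}\frac1i .$$
Summing (4) over all queries therefore gives
$$\sum_{t\ge2}\|v_t-x_{t-1}\|\le\frac{20Mn}c\ln(2eT). \tag{5}$$

Let $\xi_t=g_t-\nabla\phi(v_t)$, with $\xi_t=0$ if query $t$ never occurs. Queries are numbered when they are made, before their answers are known. Given the history preceding query $t$, the vector $\xi_t$ thus has mean zero and second moment at most $M^2$.

Let $t_0=\lfloor\kappa\rfloor$, which is less than $T/2$. For $t>t_0$, define
$$\Psi_t(u)=u-\frac1c\Big(\nabla\phi\big(x^*+\tfrac u{t-1}\big)-\nabla\phi(x^*)\Big).$$
This is a unit gradient step on a convex function with smoothness $L/(c(t-1))\le1$. It is therefore nonexpansive, and it fixes $0$. The vectors $u_t=t(x_t-x^*)$ satisfy
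$$u_t=\Psi_t(u_{t-1})-\frac{\xi_t}c-\frac{\nabla\phi(v_t)-\nabla\phi(x_{t-1})}c .$$

Define $w_{t_0}=0$ and $w_t=\Psi_t(w_{t-1})-\xi_t/c$. Since $\|u_{t_0}\|\le2\kappa M/c$, nonexpansiveness and (5) give
$$\|u_t-w_t\|\le\frac{22\kappa nM}c\ln(2eT).$$

The process $\|w_t\|^2+(2T-t)M^2/c^2$, for $t_0\le t\le2T$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $2/3$ we have $\|w_t\|\le\sqrt{6T}\,M/c$ for all these $t$. On this event, every iterate with $t\ge T/2$ satisfies
$$\|x_t-x^*\|\le\frac{2M}{cT}\Big(\sqrt{6T}+22\kappa n\ln(2eT)\Big).$$
By (3), this is at most $M/(2c\sqrt N)=\sqrt\epsilon/2$. ∎

### A.3 Proof of Corollary 12

**Both tasks are cooperative.** For partitioned data, fix the all-zero input and a set of at most $n/4$ threads. Running by themselves, they cannot distinguish this input from the one in which every other thread holds $1$. The two minimizers differ by at least $3/4$, so no output is correct for both. An output therefore has probability at most $2/3$.

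For the stochastic task, fix instance $+$. A set of $J\le n/(1152C_1)$ threads makes at most $N/1152$ queries. Use the same scheduling strategy in both instances. By (1), the two executions are at total variation distance at most $1/12$. An output in instance $+$ therefore has probability at most $1/3+1/3+1/12=3/4$.

In both cases, we can choose $J=\Omega(n)$ with $J\le F/2$. Theorem 10 then applies whenever $\Lambda\le\beta n$, for some constant $\beta>0$.

**Algorithm for partitioned data.** Run Algorithm 2 with the $V=n$ items $(p,y_p)$. A thread outputs the average of the inputs it knows once it knows $n-F$ of them. The error is at most $F/n\le1/4$.

**Algorithm for stochastic optimization.** The items are gradients and acknowledgements, each with a unique identifier. A thread creates one acknowledgement for every gradient it learns, including its own. Its *view* is $-1/c$ times the average of the gradients it knows, or $0$ if it knows none.

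Each thread repeats the following $\lceil T/(n-F)\rceil$ times. It queries at its view, creates an item for the answer, and waits until it knows $n-F$ acknowledgements of that item. A thread outputs its view when it first knows at least $T$ gradients, and continues with the protocol afterwards.

There are at most $2T$ queries, and at most $V=2T(n+1)=n^{O(1)}$ items. By Theorem 11, no correct thread waits forever, and all correct threads eventually know $T$ gradients.

Sets are written whole and merged by union. A thread that knows an item therefore knows everything its creator knew when creating it.

We claim that the thread making query $t$ knows all but at most $n$ of the first $\pi(t)$ gradients. When query $\pi(t)$ was made, every gradient except the latest of each thread had already been acknowledged by $n-F$ threads. Before making query $t$, the thread learned $n-F$ acknowledgements of gradient $\pi(t)$. Any two sets of $n-F$ threads intersect, which proves the claim.

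Removing $\Delta$ of $b$ vectors of norm at most $M$ changes their average by at most $2M\Delta/b$. The claim thus implies (4).

Let $D$ index the gradients known to a thread when it outputs, and let $a=\max_{t\in D}\pi(t)$. By the claim, $D$ omits at most $n$ of the first $a$ gradients. It contains at most one later gradient from each thread, since a second one would contradict the maximality of $a$. Hence $a\ge T-n\ge T/2$, and the output is within $6Mn/(cT)\le\sqrt\epsilon/2$ of $x_a$. Lemma 5 gives accuracy.

**Parameters.** Let $h$ be the least integer with $\binom{m+h}m>V$. Then $\binom{m+h}m\le(m+1)V$, so Theorem 11 bounds the number of writes by
$$2(m+1)V(n+1)^h. \tag{6}$$

For constant $m$ and $V=n$, we have $h=O(n^{1/m})$. For the lower bound, take $k=2$ and let $h$ be a sufficiently small multiple of $n^{1/m}$. This proves part 1.

For part 2, put $\lambda=m/\log n\ge1$. Then $\eta=\log n/\log(2\lambda)$ and $1\le\eta\le m$. Suppose $V<n^C$, for a constant $C\ge1$. We use
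$$\binom{m+h}m\ge\max\big\{(1+m/h)^h,\ (1+h/m)^m\big\}.$$

- If $\lambda\ge8C^2$, take $h=\lceil2C\eta\rceil$. Since $m/(2C\eta)\ge\lambda/(2C)\ge\sqrt{2\lambda}$, the first term is at least $n^C$.
- Otherwise $m=O(\eta)$, and $h=\lceil2^Cm\rceil$ makes the second term at least $n^C$.

In both cases $h=O(\eta)$, so (6) is $n^{O(\eta)}$.

For the lower bound, take $k=\lfloor n^{1/4}\rfloor$ and $h=1+\lfloor\alpha\eta\rfloor$, for a small absolute constant $\alpha>0$. Since $2m/\eta\le(2\lambda)^2$,
$$\log\binom{m+h-1}m\le\alpha\eta\log\frac{2em}{\alpha\eta}\le\alpha\Big(2+\log\frac e\alpha\Big)\log n\le\frac14\log n .$$
Thus $\Lambda\le n^{3/4}\le\beta n$, and Theorem 10 gives $k^h=n^{\Omega(\eta)}$ writes. This proves part 2.

Part 3 follows from part 2, because $W^*$ is nonincreasing in $m$. ∎
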